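# Joint Chance Constrained Safe-Optimal Control in Polynomial Time for Fixed-Horizon Convex Systems with Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe-optimal control minimizes the cost of safe trajectories subject to a lower bound $\alpha$ on their probability. Schmid et al. proved that a randomized Markov policy on a cost-augmented state is optimal, and approximated it on a grid whose size is exponential in the dimension. We strengthen this result in three steps. Under slightly weaker assumptions, we prove strong duality and show that the optimal policy can be chosen as the safest one. For convex systems with log-concave noise, we show that it can be chosen deterministic, and that this fails for every other noise law. Our main result is a sampling algorithm for Lipschitz, strictly feasible systems of this class. With high probability, it returns a deterministic feedback policy that has safety at least $\alpha$ and costs no more than the optimum over all policies at level $\alpha+\varepsilon$, up to a prescribed tolerance. For each fixed horizon, the number of simulator calls and arithmetic operations is polynomial in the input dimension and in $1/\varepsilon$. The Lipschitz constants, the constraint margin and the tolerance enter only through their logarithms.

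## I. Introduction

Operators of reservoirs, vehicle fleets and power networks set many inputs at once and revise them as disturbances are observed. Since failure can rarely be excluded, they require the whole trajectory to be safe with a given probability, which is a joint chance constraint (JCC). Such problems have been approached by dynamic programming (DP) [2], mixed strategies [3] and reinforcement learning [4].

A standard JCC controller may fail on purpose when failing is cheap. Schmid et al. [1] removed this incentive by charging only a selected set of safe trajectories. Their main theorem [1, Thm. III.1] identifies this *safe-optimal* problem with a constrained Markov decision process (MDP) that records the accumulated cost, and shows that a randomized Markov policy solves it. To compute a policy, they grid the state, cost and input spaces. For Lipschitz transition densities they bound the resulting loss of safety [1, Thm. III.2], but not the loss in cost. The grid is exponential in the dimension even for a two-step horizon.

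Known ways around this growth change the problem. Convex formulations optimize over affine policies [5], [6] or open-loop inputs [7]. The polynomial algorithm of Kannan, Mount and Tayur [8] treats a static chance constraint with log-concave noise. Sparse sampling [9] avoids the state dimension but enumerates the inputs. Multistage stochastic approximation [10] is polynomial at a fixed horizon, but concerns expected convex costs without a chance constraint.

We show that for convex systems the safe-optimal problem can be approximated over all feedback policies without a grid. Our contributions are the following.

- Under slightly weaker assumptions than in [1], we prove strong duality and obtain a Markov policy with the largest safety among all optimal policies (Theorem III.1).
- We prove that a noise law admits deterministic optimal policies in all convex systems if and only if it is log-concave (Theorem III.2).
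- For Lipschitz, strictly feasible convex systems with log-concave noise, we compute a near-optimal deterministic policy with no loss of safety. At each fixed horizon the effort is polynomial in the input dimension and the inverse accuracy (Theorem III.3). This is the main result.
- We show that the same guarantee for a union of two convex safe sets would solve the maximum cut problem (Proposition IV.1).

Several ingredients are borrowed. Theorem III.1 combines standard compactness arguments with the variational formula for conditional value-at-risk [11]; related minimax identities appear in [12, Thm. 18] and [13]. Vinod and Oishi [7, Thm. 8] propagated log-concavity through a safety recursion using Prékopa's theorem [14]. Recursive sampling comes from [9], and DP over quantile levels appears in [15]. We also use the shallow-cut ellipsoid method of Yudin and Nemirovski (see [16]) and the idea of differencing a convex function at a random point [17]. The new steps in Theorem III.3 are a minimization routine that tolerates errors in the quantile *level*, and a way of recovering exact feasibility without mixing policies.

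**Outline.** Section II states the problem, Section III presents the results, Section IV gives examples, and Section V concludes. Proofs are in the Appendix.

**Notation.** We write $t_+=\max\{t,0\}$ and $|\cdot|$ for the Euclidean norm. The $p$-quantile of a distribution function $F$ is $\inf\{t:F(t)\ge p\}$, and $\inf\emptyset=\infty$. Constants in $O(\cdot)$ are absolute.

## II. Preliminaries and Problem Formulation

**Markov Decision Process.** We consider Borel state and input spaces $\mathcal X$ and $\mathcal U$, transition kernels $\mathcal Q_k$, a horizon $N\ge1$ and a fixed initial state $x_0$. A policy $\pi$ draws each input from a Borel kernel that may depend on the whole history. Given stage costs $\ell_k$ and a terminal cost $\ell_N$ with values in $[0,\infty)$, put
$$c_k=\sum_{j<k}\ell_j(x_j,u_j),\qquad z_k=(x_k,c_k),\qquad L=c_N+\ell_N(x_N).$$
We call a policy *Markov* if its rule at time $k$ depends only on $z_k$. For a safe set $\mathcal X^s$, let $\mathsf S$ be the event $\{x_0,\dots,x_N\in\mathcal X^s\}$. The *safety* of $\pi$ is $\mathbb P^\pi(\mathsf S)$, and $\alpha_{\max}$ is its supremum over all policies.

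**Safe-Optimal Control.** For $\alpha\in(0,1]$, the problem of [1] is
$$c^\star(\alpha)=\inf_{\pi,a}\big\{\mathbb E^\pi[aL]:\ \mathbb E^\pi[a\mathbb 1_{\mathsf S}]\ge\alpha\big\},\tag{1}$$
where the weight $a$ is a Borel function of the trajectory with values in $[0,1]$. Fixing $a\equiv1$ gives the standard JCC problem. A policy is *optimal* if it belongs to an optimal pair $(\pi,a)$.

Let $Y=L$ on $\mathsf S$ and $Y=\infty$ otherwise, and let $q^\pi$ be the quantile function of $Y$ under $\pi$. The best weight for $\pi$ selects the cheapest safe trajectories of total mass $\alpha$, at cost
$$C^\pi(\alpha)=\int_0^\alpha q^\pi(p)\,dp.\tag{2}$$
In particular, $C^\pi(\alpha)<\infty$ implies that $\pi$ has safety at least $\alpha$.

**Log-Concavity.** A function $F\ge0$ is log-concave if $\log F$ is concave, with $\log0=-\infty$. A probability law is log-concave if it has a log-concave density on some affine subspace. Gaussian laws, including degenerate ones, and uniform laws on convex bodies are examples. We use two facts.

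- If $F$ is Borel and log-concave and $w$ has a log-concave law, then $y\mapsto\mathbb E F(y,w)$ is log-concave (Prékopa's theorem [14]).
- Weak limits of log-concave laws are log-concave [18].

**Problem Formulation: Convex Systems.** We ask whether (1) needs randomization, and whether it can be solved efficiently, in the following class.

**Definition II.1.** The MDP is a *convex system* if:

1. $\mathcal U\subset\mathbb R^m$ is convex and compact, $\mathcal X^s=\{x:s(x)\le0\}$, and $x_{k+1}=f_k(x_k,u_k,w_k)$ with independent $w_k\in\mathbb R^n$.
2. The functions $f_k$, $\ell_k\ge0$ and $s$ are continuous, and $f_k,\ell_k$ are defined for all inputs in $\mathbb R^m$.
3. $L$ and each $s(x_k)$ are convex functions of $y=(u_0,w_0,\dots,u_{N-1},w_{N-1})\in\mathbb R^{N(m+n)}$.

Linear dynamics with convex costs and a convex function $s$ are the basic example.

## III. Methodology

Our results rest on the unconstrained problem
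$$G(\lambda)=\sup_\pi\mathbb E^\pi[(\lambda-Y)_+].\tag{3}$$
If $\lambda>0$ and $\xi$ is an independent uniform variable on $[0,1]$, then
$$\mathbb E^\pi[(\lambda-Y)_+]=\lambda\,\mathbb P^\pi(\mathsf S\text{ and }L\le\lambda\xi).\tag{4}$$
Thus (3) asks for a maximally safe policy when exceeding a hidden budget $\lambda\xi$ also counts as a failure.

### A. Reduction to a Maximal Safety Problem

**Assumption 1.** Problem (1) is feasible, $\mathcal U$ is compact, $\mathcal X^s$ is closed, the costs are lower semicontinuous, and the kernels are weakly continuous.

This is the assumption of [1], with continuity of the costs relaxed. Every feasible convex system satisfies it.

**Theorem III.1 (Duality and Safest Solution).** Let Assumption 1 hold.

1. The function $c^\star$ is convex, and
$$c^\star(\alpha)=\sup_{\lambda\ge0}\{\lambda\alpha-G(\lambda)\}.\tag{5}$$
A maximizer, called a *multiplier*, exists if $\alpha<\alpha_{\max}$. For any multiplier $\lambda$, every optimal policy attains $G(\lambda)$.
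2. There is an optimal pair with a Markov policy and a weight of the form $\mathbb 1_{\mathsf S}\,\bar a(z_N)$, whose safety is the largest among all optimal policies.

The proof is in Appendix A. Part 2 contains the existence statement of [1, Thm. III.1]. It also differs from the refinement in [1, Prop. III.3], which maximizes the weighted safety $\mathbb E^\pi[a\mathbb 1_{\mathsf S}]$. If $0<c^\star(\alpha)<\infty$, that quantity equals $\alpha$ for all optimal pairs, since otherwise $a$ could be scaled down.

### B. Removing Randomization

In general, several solutions of (3) must be mixed to meet the level $\alpha$. For convex systems with log-concave noise, $G$ is both convex and log-concave. It is then differentiable wherever it is positive, which makes mixing unnecessary.

**Theorem III.2 (Deterministic Policies).**

1. Every feasible convex system with log-concave noise has a deterministic Markov optimal policy. If a multiplier $\lambda$ has $G(\lambda)>0$, the optimal policies of (1) are exactly those of (3), and $\mathbb 1\{Y\le\lambda\}$ is an optimal weight for each of them.
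2. Let $\nu$ be a law on $\mathbb R^n$ that is not log-concave, and let $R>0$. There is a convex system with $N=2$, $\mathcal U=[0,1]$, affine dynamics, a polyhedral safe set and $w_0,w_1\sim\nu$ with the following property. For some $\alpha$, feasible deterministic policies exist, and each costs more than $R\,c^\star(\alpha)$, whatever its weight.

The proof is in Appendix B. The purification theorem of [19] does not apply here, because it requires a nonatomic initial distribution.

### C. Approximate Policy Computation

Fix an accuracy $\varepsilon\in(0,\tfrac12]$ and a failure probability $\zeta\in(0,\tfrac12]$.

**Assumption 2.** The system is convex, its noise is log-concave, and a number $K\ge3$ is known such that:

1. $L$ and each $s(x_k)$ are $K$-Lipschitz in $y$, $|u|\le K$ on $\mathcal U$, and $\mathbb E|w_k|\le K$.
2. Under some policy, the event $\{L\le K,\ \max_ks(x_k)\le-1/K\}$ has probability at least $1/K$.
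3. $c^\star(\alpha+\varepsilon)\le K$.

Conditions 2 and 3 hold for all large $K$ if $\alpha+\varepsilon<\alpha_{\max}$ and some policy satisfies the constraints strictly with positive probability. That policy need not be known.

An *operation* is one of the following: drawing a disturbance or a uniform variable; evaluating $f_k$, $\ell_k$ or $s$; projecting onto $\mathcal U$; or one step of real arithmetic, including comparisons, roots, exponentials and logarithms.

**Theorem III.3 (Polynomial-Time Synthesis).** Under Assumption 2, a randomized algorithm returns a deterministic Markov policy $\pi$ that, with probability at least $1-\zeta$, satisfies
$$\mathbb P^\pi(\mathsf S)\ge\alpha,\qquad C^\pi(\alpha)\le\max\{c^\star(\alpha+\varepsilon),\,1/K\}.\tag{6}$$
Computing $\pi$, and evaluating it at any state it reaches, each take at most
$$\varepsilon^{-O(N)}\Big(mN\log\frac K{\varepsilon\zeta}\Big)^{O(N^2)}\tag{7}$$
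operations.

The proof is in Appendix C. The dimensions of the state and noise do not appear in (7), and $K$ may be exponentially large. No transition density or compact state space is needed. The benchmark in (6) ranges over all randomized, history-dependent policies. By convexity it exceeds $c^\star(\alpha)$ by at most $\varepsilon\,c^\star(\alpha')/(\alpha'-\alpha)$, for any $\alpha'\ge\alpha+\varepsilon$.

**Policy Computation.** We relax the constraints by a parameter $t$ and consider, for $z=(x,c)$, the recursion
$$\begin{aligned}R_k(z,u,t)&=\mathbb E\,V_{k+1}\big((f_k(x,u,w_k),\,c+\ell_k(x,u)),\,t\big),\\ V_k(z,t)&=\mathbb 1\{s(x)\le t\}\max_{u\in\mathcal U}R_k(z,u,t),\end{aligned}\tag{8}$$
with terminal condition
$$V_N(z,t)=\mathbb 1\{s(x)\le t\}\,\mathbb P\big(c+\ell_N(x)-\lambda\xi\le t\big).\tag{9}$$
The algorithm uses three observations.

**(i) Value functions can be sampled.** As functions of $t$, both $V_k$ and $R_k$ are distribution functions. We draw from them recursively instead of tabulating them.

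**(ii) Quantiles are convex.** The $p$-quantile of $R_k(z,u,\cdot)$ is convex in $(u,\log p)$. It is informative even at inputs whose probability of success is too small to estimate. Sampling errors essentially shift only the level $p$, so the sample size need not grow with the scale of the data.

**(iii) Overshooting restores feasibility.** If $\lambda$ slightly exceeds the multiplier of a level just above $\alpha$, every sufficiently accurate solution of (3) is feasible and nearly optimal for (1).

## IV. Examples

**Nonlinear Networks.** Let $x_{k+1}=(Ax_k+Bu_k+w_k)_+$ componentwise, with $A$ entrywise nonnegative. By induction, each state coordinate is convex in $y$. Upper bounds on the state, together with convex costs that are nondecreasing in $x$, therefore give a convex system. Its kernel typically has no density, so [1, Thm. III.2] does not apply.

**Output Feedback.** Consider a linear plant with known initial state, convex costs and constraints, linear measurements, and jointly Gaussian process and measurement noise. Subtract the known effect of past inputs from the measurements and orthogonalize. This gives independent Gaussian innovations $e_1,\dots,e_{N-1}$ and an independent residual $e_N$ of the process noise. The plant trajectory is affine in the inputs and in $e_1,\dots,e_N$.

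Take $(u_0,\dots,u_{k-1},e_1,\dots,e_k)$ as the state, and evaluate all costs and constraints at time $N$. This is a convex system whose policies are exactly the output-feedback policies. Under Assumption 2, Theorem III.3 thus applies to partially observed linear Gaussian plants.

**Comparison with the Standard Problem.** Let $x_0=0$ and $x_1=10-u_0+w_0$ with $w_0$ standard normal. Take $\mathcal U=[0,10]$, $\mathcal X^s=(-\infty,0]$, $L=|u_0|$ and $\alpha=1/4$. The cheapest feasible deterministic input is $u_0\approx9.33$, and by Theorem III.2 it solves (1). In the standard problem, a fair coin between $u_0=0$ and $u_0=10$ is feasible and costs $5$. Hence Theorem III.2 has no counterpart for the standard problem.

**Nonconvex Safe Sets.** The obstacle environments of [1] are not convex. In high dimension, even a mild departure from convexity leads to an NP-hard problem.

**Proposition IV.1 (Two Convex Pieces).** Suppose Theorem III.3 held for $N=1$, linear dynamics and zero cost when $s$ is the minimum of two convex functions. Then the maximum cut value of a graph could be computed, with high probability, in polynomially many operations.

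The proof is in Appendix D.

## V. Conclusion & Outlook

We related safe-optimal control to maximal safety under a hidden budget. For convex systems, log-concave noise is exactly what makes randomization unnecessary. Under Lipschitz and strict feasibility conditions, it also allows a near-optimal feedback policy to be computed in polynomial time at each fixed horizon. This is a complexity result: the exponents are large, and we have not implemented the algorithm. Whether the dependence on the horizon can be made polynomial remains open.

## Appendix

### A. Proof of Theorem III.1

As in [1], read $a$ as the probability of an extra terminal input $u_N=1$, with $u_N\in\{0,1\}$. The set of laws of $(x_0,u_0,\dots,x_N,u_N)$ generated by all policies is convex [20]. It is weakly compact, because the input spaces are compact and the kernels are weakly continuous [21]. On this set, $\mathbb E[u_NL]$ is lower semicontinuous, while $\mathbb E[u_N\mathbb 1_{\mathsf S}]$ and $\mathbb P(\mathsf S)$ are upper semicontinuous. All three functionals are affine.

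It follows that (1) is attained when feasible, and that $c^\star$, defined by (1) on all of $\mathbb R$, is convex and lower semicontinuous. It vanishes on $(-\infty,0]$. For every pair $(\pi,a)$ and every $\lambda\ge0$,
$$\lambda\,\mathbb E^\pi[a\mathbb 1_{\mathsf S}]-\mathbb E^\pi[aL]\le\mathbb E^\pi[(\lambda-Y)_+]\le G(\lambda),\tag{10}$$
and the first inequality is an equality for $a=\mathbb 1\{Y\le\lambda\}$. The convex conjugate of $c^\star$ is therefore $G$ on $[0,\infty)$ and $+\infty$ elsewhere. The Fenchel–Moreau theorem gives (5).

Since $L$ is finite, the weights $\mathbb 1\{Y\le b\}$ with large $b$ show that $c^\star$ is finite below $\alpha_{\max}$. It thus has a subgradient at each $\alpha<\alpha_{\max}$, and this subgradient is a multiplier. For an optimal pair and a multiplier, the left side of (10) is at least $\lambda\alpha-c^\star(\alpha)=G(\lambda)$. So $\pi$ attains $G(\lambda)$, which proves part 1.

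The optimal laws form a nonempty compact set, so one of them maximizes $\mathbb P(\mathsf S)$. We may take $u_N=0$ outside $\mathsf S$. Append to $z_k$ a flag recording whether $x_0,\dots,x_k$ are all safe. For any policy there is one that depends only on time and this state and has the same state-input law at each time [22, Thm. 4.1]. This replacement preserves all three functionals. Finally, for $k<N$, use the rule for the flag "safe" regardless of the flag. Nothing changes on safe trajectories, and part 2 follows. ∎

### B. Proof of Theorem III.2

Let $y_k=(u_0,w_0,\dots,u_{k-1},w_{k-1})$, and let $z_k(y_k)$ be the resulting augmented state. Define
$$G(\lambda,t)=\sup_\pi\mathbb E^\pi\big[(\lambda-L)_+\mathbb 1\{\max_ks(x_k)\le t\}\big],$$
so that $G(\lambda,0)=G(\lambda)$. In $\lambda$, this function is convex, nondecreasing and $1$-Lipschitz.

**Lemma B.1.** For a convex system with log-concave noise, $G(\lambda,t)$ is jointly log-concave. For fixed $\lambda>0$, the function $(y_k,u,t)\mapsto R_k(z_k(y_k),u,t)$ defined by (8) and (9) is log-concave and upper semicontinuous.

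*Proof.* Run (8) either from (9) or from $V_N=\mathbb 1\{s(x)\le t\}(\lambda-c-\ell_N(x))_+$. Fatou's lemma and compactness of $\mathcal U$ preserve upper semicontinuity. Hence the maxima have Borel selectors and (8) gives the optimal values [23, Ch. 7–8]. In the second case, $V_0((x_0,0),t)=G(\lambda,t)$.

After composition with $z_N(y)$, the first terminal function is log-concave in $(y,t)$, by Prékopa's theorem applied to $\xi$. The second is log-concave in $(y,t,\lambda)$. Each step of (8) integrates over $w_k$, maximizes over the convex set $\mathcal U$, and multiplies by the indicator of the convex set $\{(y_k,t):s(x_k)\le t\}$. All three operations preserve log-concavity. ∎

**Step 1: Sufficiency.** Let $\lambda$ be a multiplier. By (5), $\alpha$ is a subgradient of $G$ at $\lambda$.

Suppose $G(\lambda)>0$. Convexity gives $G'_-(\lambda)\le G'_+(\lambda)$, and log-concavity gives the reverse inequality. Hence $G'(\lambda)=\alpha$, and the tangent to $\log G$ yields
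$$G(\lambda+\Delta)\le G(\lambda)\exp\big(\alpha\Delta/G(\lambda)\big)\qquad(\Delta\ge0).\tag{11}$$
Let $\pi$ attain $G(\lambda)$ and put $p=\mathbb P^\pi(Y\le\lambda)$. For all $\lambda'$,
$$G(\lambda')\ge\mathbb E^\pi[(\lambda'-Y)\mathbb 1\{Y\le\lambda\}]=G(\lambda)+p(\lambda'-\lambda).$$
So $p=\alpha$, and the weight $\mathbb 1\{Y\le\lambda\}$ costs $\lambda\alpha-G(\lambda)=c^\star(\alpha)$. Together with Theorem III.1, this proves the second claim of part 1.

For the first claim, take the optimal Markov pair $(\pi,a)$ of Theorem III.1. Realize its inputs as Borel functions $\mu_k(z_k,\omega_k)$ of independent uniform seeds. Fixing $\omega$ gives a deterministic Markov policy $\pi^\omega$. Let $A(\omega)$ and $C(\omega)$ be the weighted safety and the cost of $(\pi^\omega,a)$. Then $\mathbb EA\ge\alpha$ and $\mathbb EC=c^\star(\alpha)$.

If $\alpha=\alpha_{\max}$, then $A\le\alpha$, so $A=\alpha$ almost surely. Some such $\omega$ has $C(\omega)\le c^\star(\alpha)$ and is optimal.

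Otherwise a multiplier $\lambda$ exists, and (10) forces $\lambda A-C=G(\lambda)$ almost surely. Choose such an $\omega$ with $A(\omega)\ge\alpha$. If $G(\lambda)>0$, then $\pi^\omega$ attains $G(\lambda)$ and is optimal by the above. If $G(\lambda)=0$, multiply $a$ by $\alpha/A(\omega)$. The resulting pair is feasible and costs $\lambda\alpha=c^\star(\alpha)$.

**Step 2: Necessity.** Ignore the coordinates that are constant under $\nu$. The remaining law is still not log-concave. In both constructions below, $x_0=0$, $L=|u_0|$, and the safety $p(u_0)$ does not depend on $u_1$. Playing $u_0=1$ with probability $\theta\in(0,1)$ and $u_0=0$ otherwise shows that
$$c^\star(\alpha_\theta)\le\theta,\qquad\text{where }\alpha_\theta=(1-\theta)p(0)+\theta p(1).$$
We arrange that $p(1)>p(0)$, so that $u_0=1$ is feasible. It then suffices to bound the cost of feasible deterministic policies below by a positive constant independent of $\theta$.

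*Some coordinate has an atom.* After a shift and possibly a change of sign, this coordinate $v$ of $w_0$ has $\mathbb P(v=0)>0$ and $p_-=\mathbb P(v<0)>0$. For $r>0$, take
$$x_1=v+r(1-u_0),\qquad x_2=0,\qquad\mathcal X^s=(-\infty,0].$$
Then $p(u)\le p_-<p(1)$ for $u<1$, and $p(0)\to p_-$ as $r\downarrow0$. Given $\theta$, choose $r$ so small that $\alpha_\theta>p_-$. A feasible deterministic policy must use $u_0=1$, and it pays at least $p_-$.

*No coordinate has an atom.* The function $\varphi(b)=\nu(b+[-r,r]^n)$ is then continuous. It is proportional to the density of $\nu$ convolved with the uniform law on $[-r,r]^n$. These convolutions converge weakly to $\nu$ as $r\downarrow0$, so for some $r$ the function $\varphi$ is not log-concave. By continuity, there are $b_0,b_1$ such that, with $b_t=(1-t)b_0+tb_1$,
$$\varphi(b_{1/2})^2<\varphi(b_0)\varphi(b_1).$$
Put $\psi(t)=\varphi(b_t)\varphi(b_{1-t})$, so that $\psi(1/2)<\psi(0)=\psi(1)$. Fix $p_0$ strictly between these two values, and let $t_0$ be the largest $t<1/2$ with $\psi(t)=p_0$.

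Set $t=t_0+(1-t_0)u_0$, and take
$$x_1=(w_0-b_t,\ t),\qquad x_2=(w_1-b_{1-t},\ t),\qquad\mathcal X^s=[-r,r]^n\times\mathbb R.$$
The dynamics are affine and $p(u_0)=\psi(t)$. Thus $p(0)=p_0<p(1)$, and $p\le p_0$ on $[0,\bar u]$, where $\bar u=(1/2-t_0)/(1-t_0)>0$. Since $\alpha_\theta>p_0$, a feasible deterministic policy has $u_0>\bar u$, and it pays at least $p_0\bar u$. ∎

### C. Proof of Theorem III.3

Steps 1 and 2 construct the routine that minimizes quantiles. Step 3 applies it recursively to (3). Step 4 passes from (3) to (1), and Step 5 combines the results.

A *$(\delta,\tau)$-sampler* for a distribution function $F$ is a randomized procedure whose output $T$ satisfies
$$F(t-\tau)-\delta\le\mathbb P(T\le t)\le F(t+\tau)+\delta\qquad\text{for all }t.$$
We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [24]. It states that the empirical distribution function of $j$ independent samples is uniformly within $\delta$ of the true one, except with probability $2e^{-2j\delta^2}$.

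**Step 1: Relative Flatness at a Random Point.**

**Lemma C.1.** Let $\varphi$ be convex on $[-1,1]^d$, with one-sided partial derivatives bounded in absolute value by $\Gamma$ on $[-\frac12,\frac12]^d$. Let $\tau>0$, $0<\eta\le1$, $0<\rho\le b\le\frac14$ and $\Lambda=\log(1+\Gamma/\tau)$. Draw $X$ uniformly from $[-b,b]^d$. Except with probability $4d\rho\Lambda/(b\eta)$, the gradient $g=\nabla\varphi(X)$ exists and
$$0\le\varphi(X+h)-\varphi(X)-\langle g,h\rangle\le\eta\rho(|g|+\tau)\qquad\text{whenever }\|h\|_1\le\rho.\tag{12}$$

*Proof.* The gradient exists almost surely, and the lower bound is convexity. Put $\psi(t)=\operatorname{sign}(t)\log(1+|t|/\tau)$. The inverse of $\psi$ has derivative $\tau e^{|\cdot|}$. Hence $|\psi(t')-\psi(t)|\le\eta/2$ implies
$$|t'-t|\le(e^{\eta/2}-1)(|t|+\tau)\le\eta(|t|+\tau).$$

Fix all coordinates but the $i$th, and let $D$ be the right derivative of $\varphi$ in that coordinate. The function $\psi\circ D$ is nondecreasing with values in $[-\Lambda,\Lambda]$. Its increment over $[X_i-\rho,X_i+\rho]$ therefore has mean at most $2\rho\Lambda/b$. By Markov's inequality, the increment exceeds $\eta/2$ with probability at most $4\rho\Lambda/(b\eta)$.

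Outside this event, $|D-g_i|\le\eta(|g_i|+\tau)$ on the interval, and integration gives (12) at $h=\pm\rho e_i$. A union bound covers all $i$. Convexity extends the upper bound to the convex hull of these $2d$ points. ∎

**Step 2: Minimizing a Quantile.**

**Lemma C.2.** There is an absolute constant $C_0$ with the following property. Let $K\ge1$, $0<\tau\le1$, $0<\delta\le\frac18$ and $p\in[2\delta,1-2\delta]$. Let $\mathcal U\subset\mathbb R^m$ be convex and compact, with $|u|\le K$ on $\mathcal U$. Let $F:\mathbb R^m\times\mathbb R\to[0,1]$ be log-concave, and let each $F(u,\cdot)$ be a distribution function with quantiles $q(u,\cdot)$. Suppose that $q$ is $K$-Lipschitz in $u$ and that $q(u,1-\delta)-q(u,\delta)\le K/\delta$ for all $u$.

Put $B=\log(K/(\delta\tau))$, let $M\ge C_0m^{10}B^2$, and suppose a $(\delta/M,\tau/M)$-sampler is available for every $F(u,\cdot)$. Then $(M/\delta)^{O(1)}$ sampler calls and operations produce $\hat u\in\mathcal U$ and $\hat t\in\mathbb R$ such that, with probability at least $1-\delta^2$,
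$$q(\hat u,p-\delta)-\tau\ \le\ \hat t\ \le\ \min_{u\in\mathcal U}q(u,p+\delta)+\tau.\tag{13}$$

*Proof. Evaluations.* The procedure makes $J=O(m^3B^2)$ evaluations. To evaluate at $(u,p')$, it takes the empirical $p'$-quantile $\hat q$ of $\lceil(M/\delta)^2\log(4J/\delta^2)\rceil$ fresh sampler outputs. By the DKW inequality, except with probability $\delta^2/2$, all evaluations satisfy
$$q(u,p'-2\delta/M)-\tau/M\le\hat q\le q(u,p'+2\delta/M)+\tau/M.\tag{14}$$

*Coordinates.* For $r\in[-1,1]$, put
$$p(r)=(p-\delta/2)^{(1-r)/2}(p+\delta/2)^{(1+r)/2}.$$
Then $\log p(r)$ is affine with slope $\sigma\ge\delta/(2p)$, and $p(r)\ge p/2$. For an ellipsoid $\{o+Av:|v|\le1\}$, define
$$\varphi(v,r)=q(o+Av,\,p(r))+K\operatorname{dist}(o+Av,\,\mathcal U).$$
The inequality $q(u,p(r))\le t$ is equivalent to $\log F(u,t)\ge\log p(r)$, which defines a convex set of triples $(u,r,t)$. So $\varphi$ is convex, and it is nondecreasing in $r$.

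Changing $p(r)$ by $2\delta/M$ changes its logarithm by at most $8\delta/(Mp)\le16\sigma/M$. For $|r|\le\frac12$, (14) thus provides an estimate $\hat\varphi$ with
$$\varphi(v,r-16/M)-\tau/M\le\hat\varphi(v,r)\le\varphi(v,r+16/M)+\tau/M.\tag{15}$$

*One run.* Set
$$b=\frac1{8m^{3/2}},\qquad\eta=\frac b{144},\qquad I=1+\big\lceil16m^2\log(16K^2/\tau)\big\rceil,$$
$$\Gamma=2^{I+2}K^2+\frac{2K}\delta,\qquad\Lambda=\log(1+\Gamma/\tau),\qquad\rho=\frac{b\eta}{8(m+1)I\Lambda}.$$
Both $I$ and $\Lambda$ are $O(m^2B)$, so a large $C_0$ ensures $16/M\le\eta\rho$. Start from the ball of radius $2K$ about the origin and repeat the following $I$ times.

1. Draw $(v^0,r^0)$ uniformly from $[-b,b]^{m+1}$. Record the projection of $o+Av^0$ onto $\mathcal U$ as a candidate.
2. Compute $\hat g_i=2[\hat\varphi(v^0+\rho e_i/2,r^0)-\hat\varphi(v^0,r^0)]/\rho$ for $i\le m$. Let $\hat e=\hat g/|\hat g|$, or any unit vector if $\hat g=0$.
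3. With $\theta=1/(4m)$, pass to the ellipsoid given in the current coordinates by
$$|v|^2+\theta(\langle\hat e,v\rangle+1)(\langle\hat e,v\rangle-\theta)\le1.$$

The new ellipsoid contains $\{|v|\le1,\ \langle\hat e,v\rangle\le\theta\}$. Completing the square shows that its squared semi-axes are at most $1+5\theta^2/4$, with an additional factor $1/(1+\theta)$ along $\hat e$. Its volume is therefore at most
$$(1+5\theta^2/4)^{m/2}(1+\theta)^{-1/2}\le e^{-1/(16m)}$$
times the old volume, and $\|A\|$ at most doubles.

The partial derivatives of $\varphi$ in $v$ are bounded by $2K\|A\|\le2^{I+2}K^2$. For $|r|\le\frac12$, those in $r$ are bounded by $2K/\delta$, by convexity and the bound on the quantile range. Apply Lemma C.1 conditionally on the past at each iteration. With probability at least $1/2$, (12) holds in all $I$ iterations.

We make $\lceil\log_2(2/\delta^2)\rceil$ independent runs. Except with total probability $\delta^2$, (14) always holds and (12) holds throughout some run. Fix such a run.

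*Some iterate is good.* Let $u^\star$ minimize $q(\cdot,p+\delta/2)$ over $\mathcal U$, with value $q^\star$. Let $\mathcal B$ be the ball of radius $\tau/(8K)$ about $u^\star$. Suppose that $\varphi(v^0,r^0)>q^\star+\tau/2$ in every iteration. We show by induction that all ellipsoids contain $\mathcal B$, as the first one does.

Write $g=(g_v,g_r)$ for the gradient at $(v^0,r^0)$, where $g_r\ge0$. By (12) and (15), each estimate in item 2 is within $2\eta\rho(|g|+\tau)$ of the tangent plane. Hence
$$|\hat g-g_v|\le8\sqrt m\,\eta\,(|g|+\tau).\tag{16}$$
If $v$ represents a point of $\mathcal B$, then $|v|\le1$ and $\varphi(v,1)\le q^\star+\tau/4$. Convexity gives
$$\langle g_v,v-v^0\rangle+g_r(1-r^0)<-\tau/4.\tag{17}$$
Since $|v-v^0|\le2$ and $1-r^0\ge1/2$, this implies $g_r+\tau\le8|g_v|$, and so $|g|+\tau\le9|g_v|$. By (16), $|\hat g-g_v|\le|g_v|/(16m)$. Therefore $\hat e$ is within $1/(8m)$ of $g_v/|g_v|$. Using (17) once more,
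$$\langle\hat e,v\rangle\le|v^0|+\frac1{8m}\le\theta.$$
Thus the next ellipsoid contains $\mathcal B$. After $I$ iterations, however, its volume is smaller than that of $\mathcal B$, which is a contradiction.

*Output.* Some iteration therefore has $\varphi(v^0,r^0)\le q^\star+\tau/2$. By the Lipschitz property, its candidate $u$ satisfies $q(u,p-\delta/2)\le q^\star+\tau/2$. Evaluate all candidates at level $p-3\delta/4$, and return the smallest value $\hat t$ together with its candidate $\hat u$. As $2\delta/M\le\delta/4$, (14) gives (13). ∎

**Step 3: Solving the Unconstrained Problem.**

**Lemma C.3.** Let Assumption 2 hold, let $\lambda\in[1/K,4K/\varepsilon]$, and let $0<\gamma\le\frac12$. One can draw a seed $\omega$ that defines a deterministic Markov policy $\pi^\omega$ with
$$\mathbb E_\omega\,\mathbb E^{\pi^\omega}[(\lambda-Y)_+]\ge G(\lambda)-\gamma\lambda.$$
Drawing $\omega$ and evaluating $\pi^\omega$ take $\gamma^{-O(N)}\big(mN\log(K/(\varepsilon\gamma))\big)^{O(N^2)}$ operations.

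*Proof. Hypotheses of Lemma C.2.* Fix $z=z_k(y_k)$ for an arbitrary $y_k$, and let $F(u,t)=R_k(z,u,t)$. This function is log-concave by Lemma B.1. It is nondecreasing and upper semicontinuous in $t$, hence right-continuous. Backward induction in (8) gives
$$V_j\big(z_j(y_j'),\,t+K|y_j-y_j'|\big)\ge V_j\big(z_j(y_j),t\big),$$
so the quantiles of $F$ are $K$-Lipschitz in $u$.

Moreover, $F(u,t)$ is the largest achievable probability that
$$\Phi=\max\{L-\lambda\xi,\ s(x_{k+1}),\dots,s(x_N)\}$$
is at most $t$. Let $\Phi_0$ be the value of $\Phi$ when $\xi$, the remaining disturbances and the later inputs are all zero. Under every policy,
$$|\Phi-\Phi_0|\le Z:=\lambda+NK^2+K\sum_{j\ge k}|w_j|.$$
Thus $\mathbb P(\Phi_0+Z\le t)\le F(u,t)\le\mathbb P(\Phi_0-Z\le t)$, and $F(u,\cdot)$ is a distribution function. By Markov's inequality, its $\delta$- and $(1-\delta)$-quantiles differ by at most $2\mathbb EZ/\delta$. So Lemma C.2 applies with the constant $K'=2(\lambda+2NK^2)$.

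*Samplers.* Put
$$\delta=\frac1{\lceil8N/\gamma\rceil},\qquad\kappa=\frac{\gamma\lambda}{2K^2(\lambda^2+3)},\qquad\tau=\frac\kappa{2N},\qquad B_0=\log\frac{K'}{\delta\tau}.$$
Choose $M=(mNB_0)^{O(1)}$ with $M\ge C_0m^{10}(B_0+2N\log(4M))^2$, and set $(\delta_j,\tau_j)=(4M)^{-j}(\delta,\tau)$. We construct $(4\delta_j,4\tau_j)$-samplers for $V_j(z_j(y_j),\cdot)$ by backward induction.

For $j=N$, the variable $\max\{s(x),\,c+\ell_N(x)-\lambda\xi\}$ is an exact sample. Given the samplers at time $j+1$, draw $w_j$ and call the sampler at the successor state. This is a $(\delta_j/M,\tau_j/M)$-sampler for $R_j(z,u,\cdot)$.

Now draw $p$ uniformly from $[2\delta_j,1-2\delta_j]$ and apply Lemma C.2 with $(\delta_j,\tau_j)$. Write $\bar R_j(t)=\max_{u\in\mathcal U}R_j(z,u,t)$. When (13) holds,
$$p\le\bar R_j(t-\tau_j)-\delta_j\ \Longrightarrow\ \hat t\le t\ \Longrightarrow\ p\le\bar R_j(t+\tau_j)+\delta_j.$$
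The distribution function of $p$ is within $2\delta_j$ of the uniform one on $[0,1]$, and (13) fails with probability at most $\delta_j^2$. Hence $\hat t$ is the output of a $(4\delta_j,\tau_j)$-sampler for $\bar R_j$. Returning $\max\{s(x),\hat t\}$ gives the required sampler for $V_j$.

Each stage multiplies the effort by $(M/\delta_j)^{O(1)}$. The total is $\delta^{-O(N)}M^{O(N^2)}$, which has the stated order.

*The policy.* Let $t_k=-\kappa+2k\tau$, so that $t_N=0$. At time $k$ and state $z_k$, apply Lemma C.2 to $R_k$ with $(\delta,\tau)$ at each level $p=2\delta,3\delta,\dots,1-2\delta$. Use the input $\hat u$ of the largest level whose output satisfies $\hat t\le t_k+\tau$. If there is no such level, use a fixed input.

All these calls succeed except with probability $\delta$. Suppose they do, and that $\bar R_k(t_k)\ge3\delta$. Some level lies in $[\bar R_k(t_k)-2\delta,\ \bar R_k(t_k)-\delta]$, and it qualifies by the upper bound in (13). The lower bound in (13) then gives
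$$R_k(z_k,\hat u,t_{k+1})\ge\bar R_k(t_k)-3\delta.$$
This inequality is trivial if $\bar R_k(t_k)<3\delta$. The expected loss in one step is therefore at most $4\delta$.

All loops have fixed lengths, and the laws of the random draws do not depend on the state. We can thus make all draws in advance, independently for each $k$, and store them as $\omega$. For fixed $\omega$, the input is a Borel function of $(k,z_k)$.

Let $W_k=\mathbb 1\{x_0,\dots,x_{k-1}\in\mathcal X^s\}\,V_k(z_k,t_k)$. Since $t_k\le0$, the state $x_k$ is safe whenever $W_k>0$. The seed used at time $k$ is independent of the trajectory up to $x_k$, so $\mathbb EW_{k+1}\ge\mathbb EW_k-4\delta$. Also $\lambda W_N=(\lambda-Y)_+$ and $\lambda W_0=G(\lambda-\kappa,-\kappa)$. Hence
$$\mathbb E_\omega\,\mathbb E^{\pi^\omega}[(\lambda-Y)_+]\ge G(\lambda-\kappa,-\kappa)-\gamma\lambda/2.\tag{18}$$

*Removing the tightening.* Assumption 2 gives $G(K+1,-1/K)\ge1/K$. Put $\theta=\kappa K<1$. We may assume $G(\lambda)>0$, since otherwise the claim is trivial. Apply Lemma B.1 between $(\lambda,0)$ and $(K+1,-1/K)$, and use that $G(\cdot,t)$ is nondecreasing and $1$-Lipschitz:
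$$\begin{aligned}G(\lambda-\kappa,-\kappa)&\ge G(\lambda)\,\big(KG(\lambda)\big)^{-\theta}-\theta(K+1)-\kappa\\&\ge G(\lambda)-\kappa K^2(\lambda^2+3)=G(\lambda)-\gamma\lambda/2.\end{aligned}$$
The second inequality uses $t^{-\theta}\ge1-\theta t$ for $t>0$, and $G(\lambda)\le\lambda$. Together with (18), this proves the lemma. ∎

**Step 4: Recovering Feasibility without Mixing.**

**Lemma C.4.** Consider a convex system with log-concave noise. Let $\lambda^\star$ be a multiplier for a level $\alpha_1$, and let $\lambda=\lambda^\star+\Delta$ with $\Delta>0$. Suppose that $\mathbb E^\pi[(\lambda-Y)_+]\ge G(\lambda)-\gamma\lambda$ and that $\alpha_0:=\alpha_1-\gamma\lambda/\Delta>0$. Then
$$\mathbb P^\pi(Y\le\lambda)\ge\alpha_0,\qquad C^\pi(\alpha_0)\le c^\star(\alpha_1)+5\Delta+\gamma\lambda^2/\Delta.$$

*Proof.* Write $p=\mathbb P^\pi(Y\le\lambda)$, $v=\mathbb E^\pi[(\lambda-Y)_+]$ and $g=G(\lambda^\star)=\alpha_1\lambda^\star-c^\star(\alpha_1)$. Since $\alpha_1$ is a subgradient of $G$ at $\lambda^\star$,
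$$v\ge g+\alpha_1\Delta-\gamma\lambda=g+\alpha_0\Delta.\tag{19}$$
Also $G(\lambda')\ge v+p(\lambda'-\lambda)$ for all $\lambda'$. Taking $\lambda'=\lambda^\star$ gives $p\ge\alpha_0$. The mean of $Y$ on $\{Y\le\lambda\}$ is $\lambda-v/p\ge0$, so the weight $(\alpha_0/p)\mathbb 1\{Y\le\lambda\}$ shows that
$$C^\pi(\alpha_0)\le\alpha_1(\lambda-v/p)\le c^\star(\alpha_1)+\Delta+g-\alpha_1v/p.\tag{20}$$

If $g\le2\Delta$, the claim follows. Otherwise put $t=\alpha_1\Delta/g<1/2$. Take $\lambda'=\lambda+\Delta$ and use (11), (19) and $e^{2t}\le1+2t+4t^2$:
$$p\Delta\le ge^{2t}-v\le\alpha_1\Delta(1+4t)+\gamma\lambda.$$
Since $v\ge g$ and $g\le\alpha_1\lambda$,
$$\frac{\alpha_1v}p\ge\frac g{1+4t+\gamma\lambda/(\alpha_1\Delta)}\ge g-4\Delta-\frac{\gamma\lambda^2}\Delta.$$
Substituting into (20) completes the proof. ∎

**Step 5: Conclusion.** Put $\beta=\varepsilon/44$. The algorithm is as follows.

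1. For each $\lambda_i=(1-\beta)^{-i}/K\le4K/\varepsilon$ with $i\ge0$, draw $\lceil\log_2(2/\zeta)\rceil$ independent policies from Lemma C.3 with $\gamma=\beta^2/2$.
2. Simulate each policy often enough that, by the DKW inequality, all empirical distribution functions of $Y$ are within $\varepsilon/8$ of the true ones, except with probability $\zeta/2$.
3. Return a policy that minimizes $\hat C^\pi(\alpha+\varepsilon/8)$, where $\hat C^\pi$ is (2) computed from the empirical law.

There are $O(\varepsilon^{-1}\log(K/\varepsilon))$ values $\lambda_i$, so Lemma C.3 gives the count (7).

Let $\alpha_1=\alpha+\varepsilon/2$. By Assumption 2, $\alpha_1<\alpha_{\max}$, so this level has a multiplier $\lambda^\star$. By (5),
$$c^\star(\alpha_1)+\varepsilon\lambda^\star/2\le c^\star(\alpha+\varepsilon)\le K.\tag{21}$$
Let $i\ge0$ be the smallest index with $(1-\beta)\lambda_i\ge\lambda^\star$, and put $\Delta=\lambda_i-\lambda^\star\ge\beta\lambda_i$. If $i\ge1$, then $(1-\beta)^2\lambda_i<\lambda^\star$. In that case $\Delta\le2\beta\lambda_i$ and $\lambda_i\le2\lambda^\star\le4K/\varepsilon$. So the algorithm tries $\lambda_i$ in either case.

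By Markov's inequality, each policy drawn for $\lambda_i$ falls short of $G(\lambda_i)$ by at most $\beta^2\lambda_i$ with probability at least $1/2$. Except with probability $\zeta/2$, one of them, say $\pi'$, does so. Lemma C.4 applies to $\pi'$ with $\gamma=\beta^2$ and $\alpha_0\ge\alpha_1-\beta\ge\alpha+\varepsilon/4$.

If $i=0$, its first conclusion gives $C^{\pi'}(\alpha+\varepsilon/4)\le\lambda_0=1/K$. If $i\ge1$, its second conclusion and (21) give
$$C^{\pi'}(\alpha+\varepsilon/4)\le c^\star(\alpha_1)+11\beta\lambda_i\le c^\star(\alpha_1)+\varepsilon\lambda^\star/2\le c^\star(\alpha+\varepsilon).$$

When the simulations are accurate, each empirical $p$-quantile is at most the true $(p+\varepsilon/8)$-quantile, and conversely. All quantiles are nonnegative, so the returned policy $\pi$ satisfies
$$C^\pi(\alpha)\le\hat C^\pi(\alpha+\varepsilon/8)\le\hat C^{\pi'}(\alpha+\varepsilon/8)\le C^{\pi'}(\alpha+\varepsilon/4).$$
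This proves the cost bound in (6). Since $C^\pi(\alpha)$ is finite, $\pi$ has safety at least $\alpha$. ∎

### D. Proof of Proposition IV.1

Take a graph with $m$ vertices, $n\ge2$ edges and signed incidence matrix $D\in\mathbb R^{n\times m}$. The convex function $|Du|^2$ attains its maximum over $\mathcal U=[0,1]^m$ at a vertex of the cube. That maximum is therefore the maximum cut value $j^\star$.

Put $v=n^{-3/2}Du_0$, so that $|v|\le1/n$. Let $w_0$ be uniform on the ball of radius $1+1/n$ in $\mathbb R^n$. Take $x_0=0$, $x_1=(w_0+v,\,w_0-v)$ and $s(x',x'')=\min\{|x'|,|x''|\}-1$. Conditions 1 and 2 of Assumption 2 hold with $K=6(m+n)$, and condition 3 holds whenever $\alpha+\varepsilon\le\alpha_{\max}$.

Let $\Omega_n$ be the volume of the unit ball in $\mathbb R^n$. The safety is the normalized volume of the union of two unit balls centred at $\pm v$. It equals $\psi(|v|)$, where $\psi(0)\ge1/e$ and
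$$\psi'(t)=\frac{2\Omega_{n-1}(1-t^2)^{(n-1)/2}}{\Omega_n(1+1/n)^n}\ge\frac1{2e}>\frac16\qquad(0\le t\le1/n).$$
Here we used $\Omega_n\le2\Omega_{n-1}$. If $|Du_0|^2\le j^\star-1$, then $|v|$ is at least $1/(2n^2)$ below its maximum, so the safety is at most $\alpha_{\max}-1/(12n^2)$.

Run the supposed algorithm with $\varepsilon=1/(25n^2)$ for every multiple $\alpha$ of $\varepsilon$ in $(0,1)$, and stop each run at its operation bound. One run has $\alpha\in[\alpha_{\max}-2\varepsilon,\ \alpha_{\max}-\varepsilon]$. With probability at least $1-\zeta$, it returns an input with $|Du_0|^2>j^\star-1$. The largest value of $\lceil|Du_0|^2\rceil$ over all returned inputs in $\mathcal U$ is then $j^\star$. ∎
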